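# Super-Resolution in the Deconvolution of Uniform–Gamma and Normal Scale Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Su et al. (2020) deconvolve a symmetric unimodal density by writing it as a mixture of uniforms whose half-widths follow a mixture of Gamma distributions with shape $z$. We ask what the Gamma layer is worth statistically. It imposes no uniform smoothness, since the model contains arbitrarily sharp peaks. Nevertheless, under Normal errors it changes the minimax Wasserstein rate from $(\log n)^{-1/2}$ to $(\log n)^{-1/2}\min(1,z/\log n)$. This holds uniformly in $z$, and one estimator attains the rate for all $z$. For fixed $z$, the unimodal law underneath the Gamma layer can be recovered up to the frequency $\sqrt2(\log n)^{3/2}/(3\pi z)$, and at no larger multiple of it. We also find the exact minimax constant for the mean absolute effect size, and show that the minimax risk for the probability of exceeding $t$ is $\exp[-\{1+o(1)\}\{t/(3\pi)\}^{1/2}(2\log n)^{3/4}]$. The same theorems cover Normal scale mixtures.

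**Some Key Words**: Analytic continuation; Deconvolution; Effect sizes; Minimax risk; Scale mixtures

**Short title**: Super-Resolution in Deconvolution

## 1 Introduction

Suppose that we observe $n$ independent copies of $W=X+U$, where $U$ is standard Normal and independent of $X$. When $X$ is an effect size, its density is often taken to be symmetric and unimodal, with a sharp peak and heavy tails. Two models are used for this purpose. One is the class of Normal scale mixtures (West, 1987; Stephens, 2017). The other, due to Su et al. (2020), is a mixture of uniforms with a Gamma mixture for the half-widths. Su et al. introduce the Gamma layer to obtain smooth estimates. Their inversion inequality corresponds to the Wasserstein rate $(\log n)^{-1/2}$, which is also the minimax rate over moment classes with no shape constraint (Dedecker and Michel, 2013). This leaves open whether the layer makes deconvolution any easier.

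There is a large literature on rates for deconvolution, starting with Carroll and Hall (1988) and Fan (1991). Hall and Lahiri (2008) treat distribution functions and moments. Faster rates are known when the characteristic function of $X$ has a prescribed exponential decay (Butucea and Tsybakov, 2008), or when $X$ has an additive Normal component (Kim and Sen, 2026). Both assumptions exclude sharp peaks. For bounded $X$, the $W_1$ rate is $\log\log n/\log n$ (Wu and Yang, 2020), and Cai and Low (2011) found that Bernstein's constant governs estimation of the average absolute value of bounded Normal means. Boundedness excludes heavy tails. None of these results gives the rate for either scale mixture model.

In this article, we determine the minimax risks for both models. They are summarized below, where $C_B=0.28016\ldots$ is Bernstein's constant and $t>0$ is fixed.

| Class | Wasserstein risk | Risk for $E\lvert X\rvert$ | $-\log$ of the risk for $P(\lvert X\rvert>t)$ |
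|---|---|---|---|
| Symmetric unimodal | $\asymp(\log n)^{-1/2}$ | $\asymp(\log n)^{-1/2}$ | $O(\log\log n)$ |
| Normal scale mixtures | $\asymp(\log n)^{-1}$ | $\sim\sqrt\pi\,C_B/\log n$ | $\sim\frac32\{t\log n/(2\pi)\}^{2/3}$ |
| Uniform–Gamma, fixed $z$ | $\asymp(\log n)^{-3/2}$ | $\sim3\pi zC_B/(2\log n)^{3/2}$ | $\sim\{t/(3\pi)\}^{1/2}(2\log n)^{3/4}$ |

The empirical characteristic function is informative only up to frequency $(\log n)^{1/2}$. A multiplicative Gamma factor makes the characteristic function of $X$ analytic in a sector, so that it can be extrapolated far beyond this point. Our main work is to find exactly how far, and to construct mixing distributions that attain the limit.

Stability of analytic continuation is a classical subject. The closest results are those of Brown and Grabovsky (2024), who obtain an arcsine exponent for extrapolating completely monotone functions from an interval, and Batenkov, Demanet and Mhaskar (2019), who use weighted potential theory to extrapolate entire functions observed through a decaying window. We superpose arcsine exponents, in the manner of the Ullman distribution (Saff and Totik, 1997), to match the Normal error exactly.

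Section 2 defines the model and Section 3 states the results. Section 4 describes the estimators, and Section 5 discusses limitations. The proofs are completed in the Appendix.

## 2 Model Specification

Fix $\beta\ge1$. For $1\le z<\infty$, let $\theta^\beta$ have the Gamma distribution with shape $z$ and rate $z$. For $z=\infty$, let $\theta=1$. Let $\mathcal F_z$ be the class of laws of
$$X=\mu\theta V,\qquad \mu\sim G,\quad V\sim\mathrm{Unif}(-1,1),$$
where the factors are independent and $G$ is any distribution on $[0,\infty)$. There are three main cases.

- The choice $\beta=1$ gives the model of Su et al. (2020). With $z=2$, it gives Laplace scale mixtures.
- The choice $\beta=2$, $z=3/2$ gives Normal scale mixtures.
- The choice $z=\infty$ gives all symmetric unimodal laws.

The classes increase with $z$, because a Gamma variable is a Gamma variable of larger shape times an independent Beta variable. For $z<\infty$, the law of $X$ has a continuous density $f$ away from zero. We write $S(t)=P(|X|>t)$.

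Let $\operatorname{sinc}u=\sin(u)/u$ and $\kappa(\omega)=E\operatorname{sinc}(\omega\theta)$. For a finite signed measure $\nu$ on $[0,\infty)$, with total variation norm $\|\nu\|$, define
$$H_\nu(u)=\int\operatorname{sinc}(\mu u)\,d\nu(\mu),\qquad \Delta_\nu(\omega)=\int\kappa(\mu\omega)\,d\nu(\mu)=EH_\nu(\omega\theta).$$
Thus $H_G$ and $\Delta_G$ are the characteristic functions of $\mu V$ and $X$. For $z<\infty$,
$$\Delta_\nu(\omega)=\frac{\xi^z}{\Gamma(z)}\int_0^\infty H_\nu(y^{1/\beta})y^{z-1}e^{-\xi y}\,dy,\qquad \xi=z\omega^{-\beta}.\tag{1}$$
This continues $\Delta_\nu$ to the sector $|\arg\omega|<\pi/(2\beta)$, where
$$|\Delta_\nu(\omega)|\le\|\nu\|\,(|\xi|/\operatorname{Re}\xi)^z.\tag{2}$$

## 3 Theoretical Analysis

### 3.1 Goal and Background

We first bound the distance between two latent laws whose observed laws are close. We then show that the bounds cannot be improved. Heavy tails are allowed, subject to the following condition.

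**Condition 1.** $E|X|^q\le M$, for fixed $q>2$ and $M>0$.

Let $\mathcal P_z$ consist of the members of $\mathcal F_z$ that satisfy Condition 1. Fix $1\le p<q$. Let $W_p$ be the Wasserstein distance, and let $\overline W\le W_1$ be the transportation distance with cost $|x-y|\wedge1$. For a functional $T$ of $G$, define
$$\mathcal R_n(T)=\inf_{\widehat T}\sup_{\mathcal P_z}E|\widehat T-T|.$$

Let $F,F'\in\mathcal F_z$ have mixing laws $G,G'$, and put $\Delta=\Delta_{G-G'}$. We call $F$ and $F'$ *$\epsilon$-close* if
$$|\Delta(\omega)|e^{-\omega^2/2}\le\epsilon\quad\text{for all }\omega\ge\epsilon.$$
This holds whenever the two densities of $W$ are within $\epsilon$ in $L_1$. We write $\ell=\log(1/\epsilon)$ and take $\epsilon$ to be small.

Our constants are
$$c_\beta=\frac{\Gamma(1/\beta+1/2)}{\sqrt\pi\,\Gamma(1/\beta+1)},\qquad b(\ell)=(2c_\beta\ell)^{\beta/2},\qquad a(\ell)=\frac{4\ell\,b(\ell)}{\pi(2+\beta)}.$$
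Set $a_n=a(\tfrac12\log n)$. Then $a_n=\sqrt2(\log n)^{3/2}/(3\pi)$ for $\beta=1$, and $a_n=(\log n)^2/\pi^2$ for $\beta=2$. Finally, with $\alpha=\pi/(2+2\beta)$, let
$$\Lambda(a,t)=\sin\alpha\,\min_{r>0}(ar^{-\beta}+tr)=(1+\beta)\sin\alpha\,(t/\beta)^{\beta/(1+\beta)}a^{1/(1+\beta)}.$$

### 3.2 Inversion Inequalities

All our upper bounds come from the first Lemma.

**Lemma 1.** Let $z<\infty$, and let $F,F'\in\mathcal F_z$ be $\epsilon$-close, with $\epsilon\le\epsilon_0(\beta)$. If $0<\eta<1$, $\operatorname{Re}\zeta>0$ and $|\zeta|\le\epsilon^{-\beta/2}$, then
$$|\Delta(\zeta^{-1/\beta})|\le6\left(\frac{|\zeta|}{\eta\operatorname{Re}\zeta}\right)^z\exp\left\{-\frac{(1-\eta)\,a(\ell)\operatorname{Re}\zeta}{1+b(\ell)|\zeta|}\right\}.$$

**Lemma 2.** Let $F,F'\in\mathcal F_z$ be $\epsilon$-close, and put $\rho(\ell,z)=\ell^{-1/2}\min(1,z/\ell)^{1/\beta}$.

(i) If both laws satisfy Condition 1, then $W_p(F,F')\lesssim\rho(\ell,z)$. If at least one does, then $\overline W(F,F')\lesssim\rho(\ell,z)$. The constants do not depend on $z\in[1,\infty]$.

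(ii) For fixed $z<\infty$ and $t>0$, uniformly over such pairs as $\epsilon\to0$,
$$|S_F(t)-S_{F'}(t)|+|f_F(t)-f_{F'}(t)|\le\exp[-\{1-o(1)\}\Lambda\{a(\ell),t\}].$$

The proofs are in Appendices A.1 and A.2.

**Remark 1.** Lemma 1 of Su et al. (2020) has the form $W_2^2\lesssim\ell^{-1}$, and does not require the true law to belong to their model. For two laws in their model that satisfy Condition 1, part (i) improves this to $W_2^2\lesssim z^2\ell^{-3}$.

### 3.3 The Minimax Rate for the Latent Distribution

**Theorem 1.** For large $n$, uniformly in $z\in[1,\infty]$,
$$\inf_{\widehat F}\sup_{F\in\mathcal P_z}EW_p(\widehat F,F)\asymp(\log n)^{-1/2}\min\left(1,\frac z{\log n}\right)^{1/\beta}.$$
The same holds for $\overline W$. The upper bound is attained by an estimator that does not depend on $z$.

*Proof.* Section 4 derives the upper bound from Lemma 2(i). The lower bound is in Appendix A.4. ∎

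Thus the Gamma layer improves the rate exactly when $z=o(\log n)$.

**Remark 2.** Theorem 1 also holds for heteroscedastic Normal errors with known standard deviations in a fixed interval $[\sigma_-,\sigma_+]\subset(0,\infty)$. By adding independent noise, one sees that this experiment lies between the two homoscedastic experiments.

### 3.4 Exact Resolution at the Peak

**Theorem 2.** Fix $z<\infty$, and let $B_n=(a_n/z)^{1/\beta}$.

(i) For fixed $u>0$, $\mathcal R_n\{H_G(uB_n)\}\to0$ if and only if $u\le1$.

(ii) Let $C_B=\inf_e\sup_{x\in\mathbb R}\big||x|-e(x)\big|$, where $e$ ranges over entire functions of exponential type at most one. Then
$$\mathcal R_n(E|X|)\sim\frac{C_B\,E|\theta V|}{B_n}=\frac{C_B\,\Gamma(z+1/\beta)}{2\Gamma(z)}\,a_n^{-1/\beta}.$$

The proof is in Appendix A.5. The number $C_B$ is Bernstein's constant, whose value was computed by Varga and Carpenter (1985).

### 3.5 Exceedance Probabilities and Density Values

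**Theorem 3.** Fix $z<\infty$ and $t>0$. Then
$$-\log\mathcal R_n\{S(t)\}\sim-\log\mathcal R_n\{f(t)\}\sim\Lambda(a_n,t).$$

*Proof.* The upper bounds on the risks follow from Lemma 2(ii) and inequality (4) in Section 4. The lower bounds are in Appendix A.6. ∎

**Remark 3.** These risks are smaller than every power of $1/\log n$. In contrast, $\mathcal R_n\{S(t)\}\gtrsim(\log n)^{-1/2}$ when $z=\infty$; see Appendix A.4.

### 3.6 Posterior Contraction

Consider the prior of Su et al. (2020), under which $G\sim\mathrm{DP}(m_0,D)$ and $z\sim\Pi_z$ independently. Let the true law be $F_0\in\mathcal P_{z_0}$.

**Condition 2.** (i) The base measure has a density $d(x)\gtrsim\exp(-x^{-C}-x^C)$ on $(0,\infty)$, for some $C>0$. (ii) $\Pi_z$ has bounded support in $[1,\infty)$, and $\Pi_z[z_0,\infty)>0$.

**Theorem 4.** Assume Condition 2 and fix $t>0$. There are $C,c>0$ such that the posterior probability of
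$$\overline W(F,F_0)\le C(\log n)^{-1/2-1/\beta},\qquad |S_F(t)-S_{F_0}(t)|\le e^{-c\Lambda(a_n,t)}$$
tends to one in probability.

*Proof.* Appendix A.7 shows that the posterior concentrates on laws that are $n^{-c'}$-close to $F_0$, for some $c'>0$. Apply Lemma 2 with $z$ equal to the largest point of the support of $\Pi_z$. ∎

## 4 Algorithm

For $\tau\ge2n^{-1/2}$, let $\mathcal C_n(\tau)$ be the set of symmetric unimodal laws whose characteristic functions $\varphi$ satisfy
$$\Big|n^{-1}\sum_{i=1}^n\cos(\omega W_i)-\varphi(\omega)e^{-\omega^2/2}\Big|<\tau,\qquad \omega=j/n,\quad j=1,\ldots,n^2.$$
Hoeffding's inequality gives
$$P_F\{F\notin\mathcal C_n(\tau)\}\le2n^2e^{-n\tau^2/2}.\tag{3}$$
A mixture of sinc functions satisfies $|\varphi'(\omega)|\le2/\omega$. Interpolating between grid points therefore shows that, for large $n$, any two members of $\mathcal C_n(\tau)$ are $3\tau$-close. We take $\tau_n=(8\log n/n)^{1/2}$, so that $\log\{1/(3\tau_n)\}\sim\frac12\log n$.

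To estimate $F$, find the smallest $\widehat z\in\{1,\ldots,n,\infty\}$ for which $\mathcal C_n(\tau_n)$ meets $\mathcal P_{\widehat z}$, and choose $\widehat F$ in the intersection. If there is none, use the point mass at zero. Choosing the simplest model compatible with the data follows Donoho (1988).

Suppose that the true law lies in $\mathcal C_n(\tau_n)\cap\mathcal P_z$. Then both laws belong to $\mathcal P_{\lceil z\rceil}$, or to $\mathcal P_\infty$ if $z>n$, and Lemma 2(i) applies. The complementary event has probability at most $2n^{-2}$, and the loss never exceeds $2M^{1/q}$. This proves the upper bound in Theorem 1.

To estimate a bounded functional $T$ when $z$ is given, use the midpoint of its range over $\mathcal C_n(\tau_n)\cap\mathcal P_z$, or zero if this set is empty. The endpoints solve linear programs in $G$, as in Ignatiadis and Wager (2022). Hence
$$\mathcal R_n(T)\le\tfrac12\sup\{|T(G)-T(G')|:F,F'\in\mathcal P_z\text{ are }3\tau_n\text{-close}\}+O(n^{-2}).\tag{4}$$
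For measurability, both searches can be restricted to finitely supported $G$ with rational atoms and weights. Every $G$ is a weak limit of stochastically smaller laws of this kind, and our functionals converge along such sequences.

## 5 Discussion

A Gamma layer, or a Normal scale mixture assumption, supplies information that unimodality alone does not. The gain is a power of $\log n$ at the peak and a stretched exponential in $\log n$ away from it.

The results are asymptotic and assume that the model is correct. For $\beta=1$ and $n=10^6$, the formula gives $B_n\approx7.7/z$, while $(\log n)^{1/2}\approx3.7$. We therefore make no claim about the size of the gain in current genetic studies.

Theorem 4 uses the truncated distance $\overline W$ and does not give sharp constants. It also requires a bounded shape, whereas Su et al. use a prior with unbounded support. We do not know whether that prior adapts to $z$.

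## Appendix

Throughout, $a=a(\ell)$ and $b=b(\ell)$. The positive constants $c,C$ may change from line to line.

### A.1 Proof of Lemma 1

For complex $s$, define
$$A(s)=\frac2\pi\operatorname{Re}\arcsin s=\frac2\pi\arcsin\frac{2\operatorname{Re}s}{|s+1|+|s-1|}.$$
This function is continuous, and $|A(s)|\le|\operatorname{Re}s|$. In the right half-plane it is harmonic off $[1,\infty)$, equals one on that slit, and satisfies
$$\frac2\pi\,\frac{\operatorname{Re}s}{1+|s|}\le A(s)\le1.\tag{A.1}$$

Put $v(s)=\int_0^1A(bx^{\beta/2}s)\,dx$. It is harmonic in the right half-plane off $[1/b,\infty)$. By (A.1), $\ell v(s)\ge a\operatorname{Re}s/(1+b|s|)$ for $\operatorname{Re}s\ge0$. For real $s>0$, a change of variable gives
$$1-v(s)\le(bs)^{-2/\beta}\,\frac2\pi\int_0^1\arccos(x^{\beta/2})\,dx=c_\beta(bs)^{-2/\beta},$$
with equality if $bs\ge1$. Since $b^{2/\beta}=2c_\beta\ell$,
$$\ell v(s)\ge\ell-\tfrac12s^{-2/\beta}\quad(s>0),\qquad\text{with equality for }s\ge1/b.\tag{A.2}$$

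Let $\delta=\eta\operatorname{Re}\zeta$, and define
$$g(s)=\frac{\Delta\{(s+\delta)^{-1/\beta}\}}{2(1+s/\delta)^z},\qquad w(s)=\log|g(s)|+\ell v(s)-\ell A(2\epsilon^\beta s).$$
By (2), $|g|\le1$ on the closed right half-plane. For small $\epsilon$, the function $w$ is subharmonic and bounded above in the right half-plane slit along $[1/b,\infty)$. Its boundary values are nonpositive, for the following reasons.

- On the imaginary axis, $v$ and $A$ vanish.
- For $1/b\le s\le\epsilon^{-\beta}/2$, closeness and (A.2) give $\log|g(s)|\le-\ell+s^{-2/\beta}/2=-\ell v(s)$.
- For $s\ge\epsilon^{-\beta}/2$, we have $A(2\epsilon^\beta s)=1\ge v(s)$.

The extended maximum principle gives $w\le0$. Evaluate this at $s=\zeta-\delta$. There $\operatorname{Re}s=(1-\eta)\operatorname{Re}\zeta$, $|s|\le|\zeta|$, and $\ell A(2\epsilon^\beta s)\le2\ell\epsilon^{\beta/2}\le1$. Since $2e<6$, the Lemma follows. ∎

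### A.2 Proof of Lemma 2

*Part (i).* We use the smoothing argument of Nguyen (2013). Let $Z$ be an independent symmetric variable whose characteristic function $\chi$ is smooth and supported in $[-1/2,1/2]$. All its moments are finite. Define
$$Q(x)=P_F(|X+hZ|\le x)-P_{F'}(|X+hZ|\le x)=\frac2\pi\int_0^\infty\Delta(\omega)\chi(h\omega)\frac{\sin\omega x}\omega\,d\omega.$$
Fix an integer $k>p$. We claim that, for some $h\asymp\rho(\ell,z)$,
$$|Q(x)|\lesssim\min\{1,(h/x)^k\}+\epsilon^cx.\tag{A.3}$$

Recall that $a/b$ is a constant multiple of $\ell$. If $32z\ge a/b$, take $h=\ell^{-1/2}$. Then $|\Delta|\le\epsilon^{1/2}$ on $[\epsilon,1/h]$, which gives (A.3).

Otherwise take $h=(32z/a)^{1/\beta}$. For $|\arg\zeta|\le\pi/3$ and $h^\beta\le|\zeta|\le\epsilon^{-\beta/2}$, Lemma 1 with $\eta=1/2$ gives
$$|\Delta(\zeta^{-1/\beta})|\le6\cdot4^ze^{-\min(a|\zeta|,\,a/b)/8}\le6e^{-\min(a|\zeta|,\,a/b)/16}.$$
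In terms of $\omega$, this is at most $6\exp\{-(h|\omega|)^{-\beta}\}+6\epsilon^c$. Since $h\gtrsim\ell^{-3/2}$, we can take $\omega_0$ to be a small enough positive power of $\epsilon$ that
$$|\Delta(\omega)|\lesssim(h|\omega|)^{k+1}\qquad\text{for }\omega_0/2\le|\omega|\le1/h,\quad|\arg\omega|\le\pi/(3\beta).\tag{A.4}$$
Cauchy's estimates then give $|\Delta^{(j)}(\omega)|\lesssim h^{k+1}\omega^{k+1-j}$ on $[\omega_0,1/(2h)]$, for $j\le k$.

Split the integral for $Q$ with a smooth cutoff that changes on $[\omega_0,2\omega_0]$. The low-frequency part is $O(\omega_0x)$. In the other part, the coefficient of $\sin\omega x$ has $k$th derivative $O(h^{k+1})$, so $k$ integrations by parts give $O\{(h/x)^k\}$. This proves (A.3).

Couple the absolute values of the smoothed variables by quantiles, and give them a common sign. Since $|x-y|^p\le|x^p-y^p|$ for $x,y\ge0$,
$$W_p^p(F,F')\lesssim h^p+\int_0^\infty x^{p-1}|Q(x)|\,dx.$$
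Let $R$ be a small positive power of $1/\epsilon$. Use (A.3) below $R$, and the bound $|Q(x)|\lesssim x^{-q}$ from Condition 1 above $R$. The result is $O(h^p+\epsilon^c)=O(h^p)$. If only one law satisfies Condition 1, the same coupling gives
$$\overline W(F,F')\lesssim h+\int_0^R|Q(x)|\,dx+|Q(R)|+R^{-q}\lesssim h.$$

*Part (ii).* Fourier inversion gives the improper integral
$$S_{F'}(t)-S_F(t)=\frac2\pi\operatorname{Im}\int_0^\infty\Delta(\omega)e^{i\omega t}\,\frac{d\omega}\omega.\tag{A.5}$$
The imaginary part is taken inside the integral near zero, and the interval $(0,\epsilon^{1/2})$ contributes $O(\epsilon^{1/2})$. By (2), $\Delta$ is bounded for $0\le\arg\omega\le\alpha$. Jordan's lemma lets us replace the rest of the path by an arc of radius $\epsilon^{1/2}$ and the ray $\omega=re^{i\alpha}$. Lemma 1 bounds the contribution of the arc by $O(\epsilon^c)$.

Since $\cos\beta\alpha=\sin\alpha$, Lemma 1 bounds the integrand on the ray by
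$$C_\eta\,r^{-1}\exp\left[-\sin\alpha\left\{\frac{(1-\eta)a}{r^\beta+b}+tr\right\}\right].$$
Now $r^\beta+b\le(r+b^{1/\beta})^\beta$, so
$$\sin\alpha\,\{a/(r^\beta+b)+tr\}\ge\Lambda(a,t)-tb^{1/\beta}.$$
The remaining factor $r^{-1}e^{-\eta tr\sin\alpha}$ has integral $O(\ell)$. Also $b^{1/\beta}\asymp\ell^{1/2}=o(\Lambda)$ and $\Lambda=o(\ell)$. As $\eta$ is arbitrary, this proves the bound for $S$. The deformed integral can be differentiated in $t$, and the same estimates give the bound for $f=-S'/2$. ∎

### A.3 Tools for the Lower Bounds

The first Lemma turns a signed measure into two hypotheses that cannot be distinguished.

**Lemma A.1.** For each $\eta\in(0,1)$ there is an $m>q$ with the following property. Suppose that $\nu_n$ has total mass zero, $\|\nu_n\|\le2$, $\int\mu^m\,d|\nu_n|\to0$, and
$$\sup_{\omega>0}|\Delta_{\nu_n}(\omega)|e^{-\omega^2/2}\lesssim n^{-(1+\eta)/2}.$$
Then there are two laws in $\mathcal P_z$ whose mixing laws differ by $\{1-o(1)\}\nu_n$, and whose samples have total variation distance tending to zero. Here $z$ may depend on $n$. If the $m$th moments are only bounded, the conclusion holds for a small fixed multiple of $\nu_n$.

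*Proof.* Let $F_*\in\mathcal F_1$ have mixing density proportional to $(1+\mu)^{-q-2}$. Its $q$th moment is finite, and its observed density is at least $c(1+|w|)^{-q-2}$. Let $G_*$ be a mixing law that represents $F_*$ in $\mathcal F_z$. With $\lambda=1/\log n$, set
$$G_n^\pm=(1-\lambda)\{\nu_n^\pm+(1-\|\nu_n\|/2)\,\mathrm{Unif}(0,1/n)\}+\lambda G_*.$$
The moments of $\theta$ are bounded uniformly in $z$, so Condition 1 holds for large $n$. When the moments of $\nu_n$ are only bounded, multiplying $\nu_n$ by a small constant ensures this.

Let $d_n$ be the difference of the observed densities. It is bounded, and $\int|w|^m|d_n(w)|\,dw\lesssim1$. By Plancherel's identity, $\|d_n\|_2^2\lesssim n^{-1-\eta}(\log n)^{1/2}$. Splitting at $|w|=R=n^{\eta/(2q+4)}$ bounds the chi-squared divergence by
$$C\log n\,\{R^{q+2}\|d_n\|_2^2+R^{q+2-m}\}.$$
This is $o(1/n)$ when $m$ is large. ∎

By Le Cam's inequality, the minimax risk is then at least $1/2-o(1)$ times the separation of the two hypotheses. The next Lemma lets us prescribe $\Delta_\nu$. Write $\|\Phi\|_k=\sup_{\operatorname{Re}\xi>-1/2}(1+|\xi|)^k|\Phi(\xi)|$.

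**Lemma A.2.** Fix $z<\infty$ and $m$. There is an integer $k>z$ with the following property. Let $\Phi$ be holomorphic on $\operatorname{Re}\xi>-1/2$ and real on the real axis, with $\|\Phi\|_k<\infty$. Then some signed measure $\nu$ of total mass zero satisfies
$$\Delta_\nu(\omega)=\xi^z\Phi(\xi),\quad\xi=z\omega^{-\beta},\qquad\int(1+\mu^m)\,d|\nu|\lesssim\|\Phi\|_k.$$

*Proof.* Put $\Psi(\xi)=\xi^z\Phi(\xi)$, and consider the strip $-1/2\le\operatorname{Re}s\le m+1$. For large $k$, the Mellin transform
$$\mathcal M(s)=\int_0^\infty\Psi(z\omega^{-\beta})\omega^{-s-1}\,d\omega=\frac{z^{-s/\beta}}\beta\int_0^\infty\Psi(\xi)\xi^{s/\beta-1}\,d\xi$$
is holomorphic there. Cauchy's estimates give
$$|(\xi\partial_\xi)^j\Psi(\xi)|\lesssim\|\Phi\|_k\,|\xi|^z(1+|\xi|)^{j-k},\qquad\operatorname{Re}\xi\ge0.$$
Integrate by parts $j$ times, and rotate the path to the half of the imaginary axis given by the sign of $\operatorname{Im}s$. For any fixed $j$ and large enough $k$, this yields
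$$|\mathcal M(s)|\lesssim\|\Phi\|_k(1+|s|)^{-j}e^{-\pi|\operatorname{Im}s|/(2\beta)}.$$

For $-1<\operatorname{Re}s<0$, the Mellin transform of the kernel converges absolutely and equals
$$\mathcal K(s)=\int_0^\infty\kappa(\omega)\omega^{-s-1}\,d\omega=-\frac{\pi}{2\Gamma(s+2)\sin(\pi s/2)}\cdot\frac{\Gamma(z+s/\beta)}{z^{s/\beta}\Gamma(z)}.$$
Its reciprocal extends holomorphically to the whole strip and vanishes at zero. By Stirling's formula, the reciprocal is $O\{(1+|s|)^Ce^{\pi|\operatorname{Im}s|/(2\beta)}\}$. Taking $j$ large gives $|\mathcal M/\mathcal K|\lesssim\|\Phi\|_k(1+|s|)^{-2}$.

Define the real measure
$$d\nu(\mu)=\left\{\frac1{2\pi i}\int_{\operatorname{Re}s=0}\frac{\mathcal M(s)}{\mathcal K(s)}\mu^{-s}\,ds\right\}\frac{d\mu}\mu.$$
Shifting the line bounds the term in braces by $C\|\Phi\|_k\min(\mu^{1/2},\mu^{-m-1})$, which proves the moment bound. Mellin inversion gives $\int\mu^s\,d\nu=\mathcal M(s)/\mathcal K(s)$ inside the strip. In particular, the total mass is zero. By Fubini's theorem, $\Delta_\nu$ has Mellin transform $\mathcal M$ on $\operatorname{Re}s=-1/4$, and uniqueness completes the proof. ∎

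We next construct functions that nearly attain the bound of Lemma 1.

**Lemma A.3.** Fix $\eta\in(0,1)$. There are numbers $a_n'$, with $a_n'/a_n=1+O(\eta)$ not depending on $n$, and functions $\mathcal E_n$ with the following properties. For large $n$, the $\mathcal E_n$ are holomorphic and uniformly bounded on $\operatorname{Re}\xi>-1/2$, and real on the real axis. With constants depending on $\eta$:

(i) $|\mathcal E_n(a_n'\omega^{-\beta})|e^{-\omega^2/2}\lesssim n^{-(1+\eta)/2}$ for $\omega>0$;

(ii) $|\mathcal E_n(\xi)|\lesssim\exp\{-\operatorname{Re}\xi/(1+C|\xi|/\log n)\}$ for $\operatorname{Re}\xi\ge0$;

(iii) $\mathcal E_n(\xi)=\exp\{-\xi+O(|\xi|^3/\log^2n)+o(1)\}$ for $|\xi|\le c\log n$, with a holomorphic exponent.

*Proof.* Take $\ell=\frac12(1+\eta)\log n$, $J=\lceil1/\eta\rceil$, $K=2\ell/(\pi J)$ and $r_j=b(j/J)^{\beta/2}$. Define
$$a_n'=K\sum_{j=1}^Jr_j,\qquad\mathcal E_n(\xi)=\prod_{j=1}^J\frac{\cosh\{K\arccos(r_j\xi/a_n')\}}{\cosh(K\pi/2)}.$$
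The first expression is a Riemann sum for $a(\ell)$. This gives the claim about $a_n'$, and also $a_n'/b\asymp\log n$.

The function $\cosh(K\arccos s)$ is holomorphic off $(-\infty,-1]$, because $\arccos$ only changes sign across $[1,\infty)$. Since $\operatorname{Re}\arccos s=\frac\pi2\{1-A(s)\}\ge0$,
$$|\mathcal E_n(\xi)|\le2^J\exp\Big\{-\frac\ell J\sum_jA(r_j\xi/a_n')\Big\}.$$
Boundedness follows from $|A(s)|\le|\operatorname{Re}s|$, and (ii) follows from (A.1). On the positive axis $A$ is nondecreasing, so $J^{-1}\sum_jA(r_js)\ge v(s)$. Thus (A.2) gives (i).

Finally, for $|s|\le1/2$,
$$\frac{\cosh(K\arccos s)}{\cosh(K\pi/2)}=e^{-K\arcsin s}\{1+O(e^{-K})\}.$$
The expansion $\arcsin s=s+O(s^3)$ gives (iii). ∎

We combine the three Lemmas as follows. Given $\eta$, choose $m$, then $k$, and put $B_n'=(a_n'/z)^{1/\beta}$. Let $\Phi_0$ satisfy the hypotheses of Lemma A.2. Represent $\Phi_0\mathcal E_n$ by a measure, and divide $\mu$ by $B_n'$. This gives $\nu_n$ with
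$$\Delta_{\nu_n}(\omega)=\xi^z\Phi_0(\xi)\mathcal E_n(\xi),\qquad\xi=a_n'\omega^{-\beta}.\tag{A.6}$$
By Lemma A.3(i), these measures satisfy Lemma A.1 as soon as $\|\nu_n\|\le2$.

### A.4 Lower Bounds in Theorem 1 and Remark 3

Write $\widehat\nu(u)=\int\cos(u\mu)\,d\nu(\mu)$, so that $H_\nu(u)=u^{-1}\int_0^u\widehat\nu$. Let $\mathcal S$ be the set of signed measures for which $\widehat\nu$, restricted to $[0,\infty)$, is smooth with compact support in $(1,\infty)$. Each has total mass zero, and its density $g$ is the restriction of an even Schwartz function. Whenever $\widehat\nu$ vanishes on $[0,1]$, define
$$L(\nu)=-\frac2\pi\int_1^\infty\widehat\nu(u)u^{-2}\,du.$$
On $\mathcal S$ we have $L(\nu)=\int\mu\,d\nu$, because $|x|=(2/\pi)\int_0^\infty(1-\cos ux)u^{-2}\,du$.

Choose a nonzero $\nu\in\mathcal S$ with $\|\nu\|\le1$ and with $\widehat\nu\ge0$ supported in $(1,2)$. Let $\nu_n$ be its image under $\mu\mapsto\mu/B$, where
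$$B=2(\log n)^{1/2}(2+4z^{-1}\log n)^{1/\beta}\asymp1/\rho(\log n,z).$$
Since $H_\nu$ vanishes on $[0,1]$, Chernoff's bound gives, for $\omega\le2(\log n)^{1/2}$,
$$|\Delta_{\nu_n}(\omega)|\le P(z\theta^\beta>2z+4\log n)\le(2/e)^zn^{-2}.$$
For $z=\infty$, the left side is zero. At larger frequencies, $e^{-\omega^2/2}\le n^{-2}$. Hence Lemma A.1 applies along every sequence of shapes.

The function $H_\nu$ is nonnegative and equals $c/u$ for $u\ge2$. Therefore $\Delta_{\nu_n}(4B)=EH_\nu(4\theta)\gtrsim1$, uniformly in $z$. The function $\cos(4Bx)$ is $4B$-Lipschitz for the cost $|x-y|\wedge1$. The two hypotheses are thus at least $c/B$ apart in $\overline W$, and hence in $W_p$. This proves Theorem 1. As $L(\nu)\ne0$, they also differ by order $1/B$ in $E|X|$.

For Remark 3, take $z=\infty$ and $B=2(\log n)^{1/2}$. Give $\nu_n$ the density $B[g\{B(\mu-t)\}+g\{B(\mu+t)\}]$. Then $\widehat\nu_n(u)=2\cos(ut)\widehat\nu(u/B)$, so $\Delta_{\nu_n}$ vanishes on $[0,B]$. Moreover,
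$$\int(1-t/\mu)_+\,d\nu_n(\mu)\sim L(\nu)/(tB).$$
The last assertion of Lemma A.1 gives the claim. ∎

### A.5 Proof of Theorem 2

#### A.5.1 The Extremal Problem

We first recall the duality
$$\sup\{|L(\nu)|:\|\nu\|\le1,\ \widehat\nu=0\text{ on }[0,1]\}=C_B.\tag{A.7}$$
The supremum is unchanged if we restrict to $\mathcal S$. Indeed, multiply $\widehat\nu$ by $\chi(\delta u)$, convolve with a narrow even probability density, and dilate slightly. These operations do not increase $\|\nu\|$, and $L$ converges by dominated convergence.

If $e$ has exponential type at most one and $|x|-e(x)$ is bounded, then the Fourier transform of $e$ is supported in $[-1,1]$. Thus $\int_{\mathbb R}eg=0$ for the densities $g$ of $\mathcal S$, and the supremum is at most $C_B$. Conversely, the Hahn–Banach theorem represents $L$ on $\mathcal S$ by a bounded even function $r$ whose norm equals the supremum. Then $|x|-r(x)$ annihilates $\mathcal S$. By the Paley–Wiener–Schwartz theorem, it agrees almost everywhere with an entire function of type at most one. This proves (A.7).

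We may also require $g(0)=0$, which makes $H_\nu$ compactly supported. To arrange this, subtract $g(0)g_1(R\mu)$, where $g_1$ is a density from $\mathcal S$ with $g_1(0)=1$. The correction has norm $O(1/R)$.

#### A.5.2 Upper Bounds

Take any sequence of $3\tau_n$-close pairs in $\mathcal P_z$. Let $\nu_n$ be the image of $G_n-G_n'$ under $\mu\mapsto B_n\mu$. Along a subsequence, $\nu_n\to\nu$ vaguely on $[0,\infty)$, with $\|\nu\|\le2$. Since $\operatorname{sinc}$ and $\kappa$ vanish at infinity, $H_{\nu_n}\to H_\nu$ and $\Delta_{\nu_n}\to\Delta_\nu$ on $(0,\infty)$.

Apply Lemma 1 at $\zeta=(B_nu)^{-\beta}$ and pass to the limit. For every $\eta\in(0,1)$,
$$|\Delta_\nu(u)|\le6\eta^{-z}\exp\{-(1-\eta)zu^{-\beta}\}.$$
By (1), for each $y_0<1$ the entire function
$$\xi\mapsto\int_0^{y_0}e^{\xi(y_0-y)}H_\nu(y^{1/\beta})y^{z-1}\,dy$$
is bounded on the positive axis. It has exponential type and is bounded on the left half-plane. The Phragmén–Lindelöf principle, applied in the other two quadrants, shows that it is bounded everywhere. It tends to zero as $\xi\to-\infty$, so it vanishes identically. Hence $H_\nu=0$ on $(0,1]$, and $\widehat\nu=0$ on $[0,1]$. Together with (4), this proves sufficiency in part (i).

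For part (ii), we have
$$B_n(E_{F_n}|X|-E_{F_n'}|X|)=-\frac2\pi\int_0^\infty\Delta_{\nu_n}(u)u^{-2}\,du.$$
Condition 1 gives $|\Delta_{\nu_n}(u)|\lesssim(B_nu)^2$, so the range $u\le\omega_0/B_n$ contributes $O(B_n\omega_0)=o(1)$. Elsewhere $|\Delta_{\nu_n}(u)|\lesssim u^2\wedge1$, by (A.4) with $h\asymp1/B_n$. By dominated convergence and Fubini's theorem, the limit is
$$-\frac2\pi E(\theta)\int_1^\infty H_\nu(u)u^{-2}\,du=\tfrac12E(\theta)L(\nu)=E|\theta V|\,L(\nu).$$
Its modulus is at most $2C_BE|\theta V|$. Inequality (4) now gives the upper bound.

#### A.5.3 Lower Bounds

Take $\nu\in\mathcal S$ with $\|\nu\|<2$ and $H_\nu$ compactly supported. By (1),
$$\Delta_\nu(\omega)=\xi^z\Phi_0(\xi)e^{-\xi},\qquad\xi=z\omega^{-\beta},$$
where $\Phi_0$ is the Laplace transform of a smooth function with compact support in $(0,\infty)$. Thus $\|\Phi_0\|_k<\infty$ for every $k$.

By Lemma A.3, $\mathcal E_n-e^{-\xi}$ is uniformly bounded on $\operatorname{Re}\xi>-1/2$ and tends to zero on bounded sets. Hence $\|\Phi_0(\mathcal E_n-e^{-\xi})\|_k\to0$. Lemma A.2 represents this difference by measures $\pi_n$ with $\int(1+\mu^m)\,d|\pi_n|\to0$.

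Let $\nu_n$ be the image of $\nu+\pi_n$ under $\mu\mapsto\mu/B_n'$. It satisfies (A.6), and $\|\nu_n\|\le2$ for large $n$. Lemma A.1 gives
$$\mathcal R_n(E|X|)\ge\frac{E|\theta V|\,\{|L(\nu)|-o(1)\}}{2B_n'},\qquad\mathcal R_n\{H_G(uB_n)\}\ge\tfrac12|H_\nu(uB_n/B_n')|-o(1).$$
Letting $|L(\nu)|\to2C_B$ and $\eta\to0$ proves part (ii). For $u>1$, choose $\nu$ with $H_\nu(u)\ne0$ and then take $\eta$ small. This proves necessity in part (i). ∎

### A.6 Lower Bounds in Theorem 3

Use (A.6) with $\Phi_0(\xi)=c(1+\xi)^{-k}$, where $c$ is small enough that $\|\nu_n\|\le2$. For $j=0,1$, put
$$I_j(x)=\int_{\arg\omega=\alpha}\Delta_{\nu_n}(\omega)e^{i\omega x}\omega^{j-1}\,d\omega.$$
As in (A.5), the signed mixture generated by $\nu_n$ has exceedance function $-(2/\pi)\operatorname{Im}I_0$ and density $\pi^{-1}\operatorname{Re}I_1$. We evaluate these integrals by the saddle point method.

Set $R=(\beta a_n'/t)^{1/(1+\beta)}$ and $N=tR/\beta$. Then $N\to\infty$, $N=o(\log n)$, and $\Lambda(a_n',t)=N(1+\beta)\sin\alpha$. Substituting $\omega=Ru$ gives, for fixed $s\ge0$,
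$$I_j(t+s/R)=R^j\int(Nu^{-\beta})^z\,\Phi_0(Nu^{-\beta})\,\mathcal E_n(Nu^{-\beta})\,e^{i\beta Nu}e^{isu}u^{j-1}\,du.$$
By Lemma A.3(iii), on compact subsets of the sector $|\arg u|<\pi/(2\beta)$ we can write $\mathcal E_n(Nu^{-\beta})e^{i\beta Nu}=e^{N\phi_n(u)}$. Here $\phi_n$ is holomorphic and converges uniformly to
$$\phi(u)=-u^{-\beta}+i\beta u.$$

The function $\phi$ has a nondegenerate critical point at $u_0=e^{i\alpha}$. Along the ray through this point,
$$\operatorname{Re}\phi(ru_0)=-(r^{-\beta}+\beta r)\sin\alpha,$$
which has a unique and nondegenerate maximum at $r=1$. By Hurwitz's theorem, $\phi_n$ has a critical point $u_n\to u_0$. Rotate the path to $u=ru_n$.

On this path, Lemma A.3(ii) bounds $|\mathcal E_n(Nu^{-\beta})e^{i\beta Nu}|$ by
$$C\exp\left[-\{1+o(1)\}N\sin\alpha\left\{\frac1{r^\beta+o(1)}+\beta r\right\}\right],$$
uniformly in $r$. The other factors are integrable at zero and grow at most polynomially. The part of the integral outside any fixed neighborhood of $r=1$ is therefore $O[\exp\{-\Lambda(a_n',t)-cN\}]$.

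Near $r=1$, we have $\operatorname{Re}\{\phi_n(ru_n)-\phi_n(u_n)\}\le-c(r-1)^2$. Substituting $r=1+yN^{-1/2}$ and using dominated convergence gives
$$I_j(t+s/R)=\{C_j+o(1)\}R^jN^{z-k-1/2}e^{N\phi_n(u_n)}e^{isu_0},$$
where $C_j\ne0$ does not depend on $s$. The modulus is $\exp[-\{1+o(1)\}\Lambda(a_n',t)]$.

The arguments at $s=0$ and $s=\pi/(2\cos\alpha)$ differ by $\pi/2+o(1)$. So at one of these two points, say $t_n=t+s/R$, the real or imaginary part that we need is at least half the modulus.

Finally, multiply $\mu$ by $t/t_n$, which is at most one and tends to one. This preserves the hypotheses of Lemma A.1 and moves the separation from $t_n$ to $t$. Each risk is thus at least $\exp[-\{1+o(1)\}\Lambda(a_n',t)]$. Letting $\eta\to0$ completes the proof. ∎

### A.7 Posterior Concentration for Theorem 4

We follow the prior mass and testing argument of Ghosal, Ghosh and van der Vaart (2000). For each $z\ge z_0$, the law $F_0$ has a mixing law $G_0$ whose $q$th moment is bounded uniformly in $z$.

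Given a small $h$, let $N=\lceil h^{-2}\rceil$ and $I_j=[(j-1)h,jh)$ for $j\le N$. Let $I_{N+1}$ be the rest of the half-line. Put $w_j=G_0(I_j)$ for $j<N$, give the remaining mass to $w_N$, and set $w_{N+1}=0$.

Suppose that $G(I_j)\ge e^{-h}w_j$ for all $j$. Then $G\ge e^{-h}G'$, where $G'=\sum_jw_jG(\cdot\mid I_j)$. By convexity, the Kullback–Leibler divergence between the true and fitted observed laws is at most
$$h+\tfrac12E\{(\theta V)^2\}\,W_2^2(G_0,G')\lesssim h+h^{q-2}.$$

Write the $G(I_j)$ as normalized independent Gamma variables with shapes $m_0D(I_j)$. By Condition 2(i), these shapes lie between $\exp(-h^{-C})$ and $m_0$. The event above occurs if, for every $j$, the $j$th variable lies in $[w_j,w_j+h/(N+1)]$. Integrating the Gamma densities over the upper halves of these intervals shows that this has probability at least $\exp(-h^{-C})$, with a larger $C$.

Take $h$ to be a small negative power of $n$, and integrate over $z\ge z_0$. We obtain $\delta_n=n^{-c}$, with $0<c<1/2$, such that the Kullback–Leibler ball of radius $\delta_n^2$ has prior mass at least $e^{-n\delta_n^2}$. On this ball, the positive part of the sample log-likelihood ratio has expectation at most $n\delta_n^2+1$. Jensen's and Markov's inequalities now show that the integrated likelihood ratio exceeds $\exp(-n\delta_n^2\log n)$ with probability tending to one.

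Let $\tau=\delta_n^{1/2}$. By (3), $F_0\in\mathcal C_n(\tau)$ with probability tending to one. On that event, any $F$ that is not $3\tau$-close to $F_0$ lies outside $\mathcal C_n(\tau)$. By Fubini's theorem and (3), the expected contribution of all such $F$ to the integrated likelihood ratio, on the same event, is at most $2n^2e^{-n\delta_n/2}$. This is $o\{\exp(-n\delta_n^2\log n)\}$, so their posterior probability tends to zero. ∎
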